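# On the Bias and Error Probability of Sequential Decoding of Random PAC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We find the limiting frame error probability of search-unlimited Fano and stack decoding of polarization-adjusted convolutional (PAC) codes under three bias rules. The codes have length $N$, the Reed–Muller rate profile, a uniformly random time-varying convolution of unrestricted memory, and rate within $(\log N)^{-4}$ of capacity. The channel is any binary memoryless symmetric channel other than an erasure channel. With the bit-channel cutoff rates as bias, the polarized cutoff rate is a sharp threshold for reliability, and the gap to capacity must be at least of order $N^{-0.29}$. With the bit-channel capacities as bias, a gap of the optimal order $N^{-1/2}$ suffices. The error probability then converges to a barrier-crossing probability of a Gaussian process, which is strictly larger than the normal approximation. If the capacities are scaled by $\alpha$, the normal approximation is attained if and only if $\sqrt N(\alpha-1)\to+\infty$.

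## I. Introduction

Interest in PAC codes [1] comes from simulations in which a sequential decoder nearly reaches the normal approximation [2]. Such a decoder stops at the first complete path that it finds. Which path this is depends on the bias subtracted from each branch metric.

Moradi [3] proposed the bit-channel capacity $I(W_N^{(i)})$ as a bias that is optimal on average. He also proposed the bit-channel cutoff rate $E_0(1,W_N^{(i)})$, since adopted in [4], [5], and scaled versions of both. He left open the problem of bounding the error probability tightly.

We determine the limiting error probability under these rules. We use the Reed–Muller (RM) profile, a random time-varying convolution of unrestricted memory, and an unlimited search. The binary memoryless symmetric (BMS) channel is not an erasure channel, and has capacity $I$ and dispersion $V$. The rate $K/N$ is within $(\log N)^{-4}$ of $I$. Although the rules have nearly the same total bias, they behave very differently.

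1. **Cutoff-rate bias.** Let $D=NI-\sum_iE_0(1,W_N^{(i)})$. The error probability jumps from 0 to 1 at $K=NI-(1+o(1))D$. Since $D$ is at least of order $N^{0.71}$, the decoder fails throughout the range of the normal approximation.
2. **Capacity bias.** The metric of the correct path, divided by $\sqrt N$, converges to a continuous Gaussian process $G$ on $[0,1]$. For $K=NI-a\sqrt N$ with $a>0$, the error probability converges to $P(\min_tG(t)<-a)$. This strictly exceeds the normal approximation $\Phi(-a/\sqrt V)=P(G(1)<-a)$.
3. **Scaled bias.** The bias $\alpha I(W_N^{(i)})$ attains the normal approximation exactly when $\sqrt N(\alpha-1)\to+\infty$. The bias $\alpha E_0(1,W_N^{(i)})$ attains it for every fixed $\alpha>1$, including the value $1.02$ chosen by simulation in [3].

For tree codes on memoryless channels, error bounds that depend on the bias are classical [6], [7]. They use independence of the branch metrics, which is also assumed in the analysis of [3]. Polarized branch metrics are dependent: their variances add up to $o(N)$ [8], while their sum has variance $NV$.

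A bias equal to the expected metric of the correct path was used for polar codes in [9]. For the ensemble considered here, the weight spectrum is studied in [10] and the required list size in [11]. Recent analyses of wrong paths and of path survival rely on Gaussian or fitted models [12], [13]. Results on RM codes, such as capacity [14] and optimal scaling on the erasure channel [15], concern optimal decoding. We know of no earlier limit law or converse for the errors caused by the bias of a PAC decoder.

Our main task is to prove that wrong paths survive to the end of the tree. We use the weighted second-moment method for trees [16, Ch. 5], with weights obtained by degrading the last block of bit-channels. For small biases we combine it with the guessing argument of [17].

Logarithms are binary, $N=2^n$, and $\mathbf u_i^j=(u_i,\dots,u_j)$, with $\mathbf u^j=\mathbf u_1^j$. Limits are taken as $n\to\infty$, possibly along a subsequence. We write $f\ll g$ for $f/g\to0$, and "whp" for "with probability tending to one". The letters $c$ and $C$ denote positive constants.

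Section II defines the codes and decoders, and Section III studies the metric of the correct path. Sections IV and V bound the error probability from above and below. Section VI states the three main results, and Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Bit-channels

For a BMS channel $W$ with uniform input, let $\theta=\theta(y)\le1/2$ be the posterior probability of the less likely input. With $h_2$ the binary entropy,
$$I(W)=1-\mathbb E\,h_2(\theta),\quad Z(W)=2\,\mathbb E\sqrt{\theta(1-\theta)},\quad E_0(1,W)=1-\log(1+Z(W)).$$
We use the following standard facts (see [18], [19]):

- $E_0\le I$ and $1-I\le Z\le\sqrt{1-I^2}$.
- $Z(W^+)=Z(W)^2$ and $Z(W^-)\le2Z(W)$.
- $I(W^-)+I(W^+)=2I(W)$, and $I(W^-)<I(W)$ if $0<I(W)<1$.
- Degrading $W$ degrades every bit-channel.

Let $\mathbf x=\mathbf uF^{\otimes n}$ be the polar transform. Cut $\mathbf u$ into $2^k$ consecutive *blocks* of length $N'=N/2^k$, and apply $F^{\otimes(n-k)}$ to each. The system then splits into $N'$ independent transforms of length $2^k$. Thus, given $\mathbf y$ and the earlier blocks, block $s$ is the input of a length-$N'$ polar transform over $W_{2^k}^{(s)}$. We write $\overline W$ for the channel of the last block. It is equivalent to $2^k$ independent observations of one bit through $W$.

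Two published bounds are needed, only for the cutoff-rate bias. The lower bound $3.579$ on the scaling exponent in [19] is proved in a form that gives, for $0<I(W)<1$,
$$\sum_iI(W_N^{(i)})\bigl(1-I(W_N^{(i)})\bigr)\ge cN^{0.71}.\tag{1}$$
By [20], at least $NI(W)-CN^{1-1/4.714}$ bit-channels have $Z\le1/N$, where $C$ does not depend on $W$. Hence, uniformly over BMS channels,
$$\sum_i\bigl(I(W_N^{(i)})-E_0(1,W_N^{(i)})\bigr)\le CN^{0.788}.\tag{2}$$

### B. PAC coding scheme

The data set $\mathcal A$ consists of $K$ indices $i$ for which $i-1$ has the largest binary weight, with ties broken arbitrarily. Put $K_i=|\mathcal A\cap\{1,\dots,i\}|$. The carrier $\mathbf v$ is uniform on $\mathcal A$ and zero elsewhere, and
$$u_i=v_i+\sum_{j<i}c_{j,i}v_j+w_i.$$
The taps $c_{j,i}$ and the dither bits $w_i$ are independent, uniform, and known to the decoder. By channel symmetry, the dither does not affect the error probability.

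The code is a tree with $2^{K_i}$ nodes at depth $i$ and branch labels $u_i$. Let $\mathbf U$ be the labels of the correct path and $\mathbf Y$ the channel output. Then $\mathbf U$ is uniform, and $(\mathbf U,\mathbf Y)$ is independent of the taps and the data. A path whose carrier differs from the correct one by $\mathbf d$ has labels
$$U_i+d_i+\sum_{j<i}c_{j,i}d_j.\tag{3}$$

### C. Sequential decoding

Let $b_i\ge0$ be the biases and $B_i=\sum_{j\le i}b_j$. As in [3], a node with labels $\mathbf u^i$ has metric
$$\Gamma_i=S_i-B_i,\qquad S_i=\log\frac{P(\mathbf y\mid\mathbf u^i)}{P(\mathbf y)}=i+\log P(\mathbf u^i\mid\mathbf y),\tag{4}$$
where $P$ refers to uniform $\mathbf u$. One branch increases $S_i$, and hence $\Gamma_i$, by at most 1.

The *stack algorithm* repeatedly visits the best node in the stack and replaces it by its children.

The *Fano algorithm* with threshold spacing $\Delta>0$ [6, Sec. 6.9] has the following recursive form. A *pass* at node $z$ with threshold $T$ visits, best first, the children $z'$ with $\Gamma(z')\ge T$. At each of them it runs, in decreasing order, the passes with thresholds in $\Delta\mathbb Z\cap[T,\Gamma(z')]$ that have not yet been run there. The algorithm runs passes at the root with thresholds $0,-\Delta,-2\Delta,\dots$.

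Both algorithms output the first leaf that they visit. Ties are broken by a fixed order of the nodes. For the stack algorithm we put $\Delta=0$. The following search properties are of the kind studied in [21].

**Lemma 1.** *Both algorithms have these properties.*

*(a) Let $z$ lie on the output path. From $z$ onward, the minimum metric of the output path is at least that of any other path from $z$ to a leaf, minus $\Delta$.*

*(b) The nodes at depth $h$ are first visited in an order that depends only on the metrics up to depth $h$.*

*(c) Let $z$ precede $z'$ in this order, with last common ancestor $z_0$. If some path from $z$ to a leaf stays strictly above $\Gamma(z_0)+1$, then $z'$ is never visited.*

**Standing assumptions.** The channel $W$ and the spacing $\Delta$ are fixed, and $P(0<\theta<1/2)>0$. We write $I=I(W)$ and $V=\operatorname{Var}\log P(X\mid Y)$. The code is as above, with
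$$|K-NI|\le N/n^4.$$
The frame error probability $P_e$ of either algorithm is averaged over the code, the data and the noise. These assumptions apply to every statement below, except that Lemmas 2 and 5 concern general BMS channels.

Erasure channels must be excluded. On them the decoder returns a codeword consistent with $\mathbf Y$, so it is maximum-likelihood for every bias.

## III. Metric

Unless a path is specified, $S_i$ and $\Gamma_i$ refer to the correct path. Put
$$I_i=\mathbb ES_i=\sum_{j\le i}I(W_N^{(j)}),\qquad\Gamma_{\min}=\min_{0\le i\le N}\Gamma_i.$$
The first lemma takes the place of independence.

**Lemma 2.** *For every BMS channel $W$ and every $N=2^n$:*

*(a) $\mathbb E\max_i|S_i-I_i|^4\le CN^2$, with an absolute constant $C$.*

*(b) $I_i\le iI(W)$, or equivalently $I_N-I_i\ge(N-i)I(W)$.*

*(c) For every power of two $\ell\le N$, with $q=\mathbb E(1-2\theta)^2$,*
$$I_\ell\le\ell q^{N/\ell},\qquad\ell-(I_N-I_{N-\ell})\le\ell Z(W)^{N/\ell}.$$

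Let $L$ be the largest power of two not exceeding $N/n^3$. The first $L$ bit-channels are almost useless, and the last $L$ are almost perfect. Between them, the RM profile runs ahead of the capacity profile.

**Lemma 3.** *(a) Uniformly in $i$, $K_i=(I+o(1))i$ for $i\ge L$, and $K-K_i=(I+o(1))(N-i)$ for $i\le N-L$.*

*(b) For large $N$ and $L\le i\le N-L$, we have $K_i-I_i\ge c\min(i,N-i)$.*

*(c) The law of $(\mathbf U^L,\mathbf Y)$ is within $o(1)$ of the product of its marginals in total variation. Whp, $S_i\le1$ for all $i\le L$, and $S_i\le K_i-\sqrt N$ for all $L\le i\le N-L$.*

Define $G_N(i/N)=(S_i-I_i)/\sqrt N$ and interpolate linearly. This is the normalized metric of the correct path under the capacity bias.

**Theorem 1.** *$G_N$ converges in distribution in $C[0,1]$ to a centered Gaussian process $G$. Its covariance is determined by*
$$\operatorname{Cov}\bigl(G(i/2^k),G(j/2^k)\bigr)=2^{-k}\operatorname{Cov}(S_i,S_j),$$
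*where the right side is computed at length $2^k$. In particular, $\operatorname{Var}G(1)=V$. The pair $(G(1/2),G(1))$ is nondegenerate.*

## IV. Upper Bound on the Error Probability

The next lemma controls the total likelihood of the wrong paths.

**Lemma 4.** *(a) For $j<i$, summing over the depth-$i$ nodes whose last correct ancestor has depth $j$,*
$$\mathbb E\Bigl[\sum_z2^{S_i(z)}\Bigm|\mathbf U,\mathbf Y\Bigr]\le2^{1+S_j+K_i-K_j}.$$

*(b) Let $\bar z$ be the correct node at depth $h$, and let $\mathcal T$ be the code truncated at depth $h$. Let $\mathbb E_0$ denote expectation with $\mathbf Y$ independent of $\mathcal T$. If $\phi(z)\ge0$ is determined by $z$, $\mathbf Y$ and $\mathcal T$, then*
$$\mathbb E\,\phi(\bar z)=\mathbb E_0\sum_z\phi(z)\,2^{S_h(z)-K_h}.$$

It implies that decoding succeeds when the correct path stays a little above $K-B_N$.

**Theorem 2.** *For arbitrary nonnegative biases,*
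$$P\bigl(\text{error},\ \Gamma_{\min}\ge K-B_N+2n\bigr)\to0.$$
*This also holds for a time-invariant convolution with $N-1$ independent uniform taps.*

## V. Lower Bounds on the Error Probability

To show that the level $K-B_N$ is the right one, we construct wrong paths with prescribed metrics. Fix a compact interval $J\subset(0,1/2)$, and let $\pi=P(\theta\in J)$. For small $|\lambda|$, define the BMS channel $W_\lambda$ by keeping the output distribution of $W$ and changing the posterior $\theta$ to $\theta+\lambda\mathbf 1_J(\theta)$.

**Lemma 5.** *Let $W$ be any BMS channel with $\pi>0$. The range of $\lambda$ and the constants in (a) and (b) depend only on $J$.*

*(a) $W_\lambda$ is degraded with respect to $W_{\lambda'}$ if $\lambda>\lambda'$. The capacity $I(W_\lambda)$ is continuous in $\lambda$, and $c\pi\le(I(W)-I(W_\lambda))/\lambda\le C\pi$.*

*(b) The density of the law of $(\mathbf U,\mathbf Y)$ under $W_\lambda$, with respect to its law under $W$, has second moment at most $2^{C\pi\lambda^2N}$. If $S_i^\lambda$ denotes (4) computed for $W_\lambda$, then under $W_\lambda$,*
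$$P\bigl(\max_i(S_i^\lambda-S_i)\ge x\bigr)\le2^{-x+C\pi\lambda^2N}.$$

*(c) For fixed $W$ and $k$, replacing $W$ by $W_{-\lambda}$ with $\lambda>0$ raises $I(W_{2^k}^{(1)})$ by at least $c_k\lambda$, where $c_k>0$.*

The following lemma finds a path of the code inside any sufficiently spread-out set of label sequences.

**Lemma 6.** *Condition on the data, $\mathbf U$, $\mathbf Y$ and the code up to depth $h$. Let $\mathcal P$ be a nonempty set of wrong nodes at depth $h$. For each $z\in\mathcal P$, let $Q_z$ be a law on label sequences $\mathbf u_{h+1}^N$, and let $\mathcal G_z$ satisfy $Q_z(\mathcal G_z)\ge1/2$. Suppose that on $\mathcal G_z$, for all $h\le i\le N$,*
$$i-h+\log Q_z(\mathbf u_{h+1}^i)\le\log|\mathcal P|+K_i-K_h-2n.\tag{5}$$
*Then, with conditional probability at least $1-16/N$, some $z\in\mathcal P$ has a continuation in the code whose labels lie in $\mathcal G_z$.*

The first lower bound treats biases close to the capacities. We require that, for some continuous function $\beta$,
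$$\max_i\bigl|N^{-1/2}(B_i-I_i)-\beta(i/N)\bigr|\to0.\tag{6}$$

**Theorem 3.** *If (6) holds and $K=NI+O(\sqrt N)$, then for every $\epsilon>0$,*
$$P\bigl(\text{correct decoding},\ \Gamma_{\min}\le\min(0,K-B_N)-\epsilon\sqrt N\bigr)\to0.$$

With a smaller bias the correct path drifts upward, so it need not fall far below its competitors. The second lower bound shows that the decoder nevertheless reaches a competitor first.

**Theorem 4.** *Let $b_i\le I(W_N^{(i)})$ for all $i$. Let $k\ge1$ satisfy $2^k=O(n)$, and put $N'=N/2^k$ and $h=N-N'$. Fix $J$, and let $\pi=P(\theta\in J)$ for the channel $\overline W$. Suppose that for some $g=g_N$ and a fixed $\epsilon\in(0,1)$,*
$$\sqrt N\ll g\ll\pi N',\qquad g\le I_h-B_h,\qquad K\ge NI-(1-\epsilon)g.$$
*Then $P_e\to1$.*

## VI. Design Rules for Bias

The standing assumptions remain in force, and $\Phi$ is the standard normal distribution function.

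### A. Cutoff-rate bias

The polarized cutoff rate is usually regarded as a limit on computation. When it is used as the bias, it becomes a limit on reliability, however long the decoder searches.

**Theorem 5.** *Let $b_i=E_0(1,W_N^{(i)})$ and $D=NI-B_N$. Then $cN^{0.71}\le D\le CN^{0.788}$, and for every fixed $\epsilon>0$,*
$$P_e\to0\ \text{ if }K\le B_N-\epsilon D,\qquad P_e\to1\ \text{ if }K\ge B_N+\epsilon D.\tag{7}$$

### B. Capacity bias

The capacity bias is the case $\beta=0$ of the next theorem.

**Theorem 6.** *Let (6) hold, and let $K=NI-(a+o(1))\sqrt N$. If $a+\beta(1)>0$, then*
$$P_e\to P\Bigl(\min_{0\le t\le1}\bigl(G(t)-\beta(t)\bigr)<-a-\beta(1)\Bigr).$$
*For every real $a$, we have $\liminf P_e>\Phi(-a/\sqrt V)$.*

The limit tends to zero as $a\to\infty$. Thus the capacity bias achieves the optimal order of the gap to capacity, but not the optimal constant.

### C. Scaling the bias

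**Theorem 7.** *(a) Let $b_i=\alpha_NI(W_N^{(i)})$ with $\alpha_N\ge0$ and $\sqrt N(1-\alpha_N)\to\infty$. Then (7) holds with $D=(1-\alpha_N)NI$.*

*(b) Let $b_i=\alpha_NI(W_N^{(i)})$ with $\alpha_N\ge0$, and let $K=NI-(a+o(1))\sqrt N$. Then $P_e\to\Phi(-a/\sqrt V)$ if and only if $\sqrt N(\alpha_N-1)\to+\infty$.*

*(c) For the same $K$, the bias $b_i=\alpha E_0(1,W_N^{(i)})$ with fixed $\alpha>1$ gives $P_e\to\Phi(-a/\sqrt V)$.*

## VII. Conclusion

For random time-varying PAC codes with the RM profile on non-erasure BMS channels, the bit-channel capacity is the critical bias. Scaling it down by much more than $N^{-1/2}$, or replacing it by the cutoff rate, makes the total bias the limit on the dimension in the range of rates considered. At the critical value, the error probability is a barrier-crossing probability. Scaling it up by much more than $N^{-1/2}$ gives the normal approximation.

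These results are asymptotic and do not assert that the search is short. The lower bounds also apply when a search limit turns long searches into failures. The upper bounds hold for random time-invariant convolutions of full length. The lower bounds use the independence of the time-varying taps, and we leave their extension to time-invariant or short convolutions open.

## Appendix

### A. Proof of Lemma 1

*Stack algorithm.* After $z$ is visited, the stack always holds a node of the other path. Every node visited later has at least the minimum metric of that path, which gives (a). Visiting nodes deeper than $h$ does not change the entries of depth at most $h$, which gives (b).

For (c), let $m_1$ and $m_2$ be the best stack metrics in the two subtrees of $z_0$ that contain $z$ and $z'$, respectively. Initially $\min(m_1,m_2)\le\Gamma(z_0)+1$. This persists, because a visit changes only a larger one of the two. So $m_2\le\Gamma(z_0)+1$ when $z$ is visited. From then on, the assumed path keeps $m_1>\Gamma(z_0)+1$.

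*Fano algorithm.* By induction, a pass with threshold $T$ ends without visiting a leaf only if every path from its node to a leaf falls below $T$. Let the last pass at $z$ have threshold $T$. The output path stays at or above $T$ from $z$ onward. Either $\Gamma(z)<T+\Delta$, or the pass with threshold $T+\Delta$ was completed. This gives (a). Part (b) is immediate from the recursion.

In (c), the node $z$ is first visited during a pass at $z_0$ with threshold $T\le\Gamma(z_0)$. The path through $z$ stays at or above $T$ up to a leaf. The algorithm therefore stops before leaving the subtree that contains $z$. ∎

### B. Proof of Lemma 2

(a) For one use of any channel, $\gamma=1+\log P(X\mid Y)$ satisfies $\gamma\le1$ and $\mathbb E2^{-\gamma}\le1$. Its fourth moment is thus bounded by an absolute constant.

The increment of $S_i-I_i$ across one of $2^k$ blocks is a sum of $N/2^k$ independent centered variables of this kind. Its $L^4$ norm is at most $C\sqrt{N/2^k}$. The largest absolute increment over the $2^k$ blocks therefore has norm at most $C2^{-k/4}\sqrt N$. Every prefix is a union of blocks of distinct lengths, so summing over $k$ proves (a).

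(b) Use induction on $n$. For $i\le N/2$, we have $I_i\le iI(W^-)\le iI(W)$. For $i\ge N/2$, we have $I_N-I_i\ge(N-i)I(W^+)\ge(N-i)I(W)$.

(c) Put $m=N/\ell$. Given $\theta_1,\dots,\theta_m$, the channel $W_m^{(1)}$ is binary symmetric with crossover probability
$$\tfrac12\Bigl(1-\prod_j(1-2\theta_j)\Bigr).\tag{8}$$
Since $1-h_2((1-x)/2)\le x^2$, its capacity is at most $q^m$. Also $1-I(W_m^{(m)})\le Z(W)^m$. ∎

### C. Proof of Lemma 3

(a) Take $2^k$ blocks with $k=\lceil4\log n\rceil$. In each block, the weight of $i-1$ for a uniform index $i$ is a constant in $[0,k]$ plus a $\mathrm{Bin}(n-k,1/2)$ variable. The atoms of this variable are $O(n^{-1/2})$. So the fractions of data indices in any two blocks differ by $O(k/\sqrt n)$, and each is $I+o(1)$. The blocks have length $o(L)$, which proves (a).

(b) Apply Lemma 2(b) to each half. For $L\le i\le N/2$, this gives $K_i-I_i\ge(I-I(W^-)-o(1))i$. For $N/2\le i\le N-L$, since $|K-NI|=o(L)$, it gives $K_i-I_i\ge(I(W^+)-I-o(1))(N-i)$.

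(c) Lemma 2(c) gives $I_L\to0$, so Pinsker's inequality proves the first claim. Consider the event that $S_i>1$ for some $i\le L$. Stopping at the first such $i$ shows that its probability is at least twice its probability under the product law. It is thus at most twice the total variation distance. The last claim follows from (b) and Lemma 2(a). ∎

### D. Proof of Lemma 4

(a) By (3), such a node has labels $\mathbf U^j$, then $U_{j+1}+1$, then independent uniform bits. This law is at most twice the uniform law on extensions of $\mathbf U^j$. Under the latter, $2^{S_i}$ has mean $2^{S_j}$. There are at most $2^{K_i-K_j}$ such nodes.

(b) Given $\mathcal T$, the node $\bar z$ is uniform among $2^{K_h}$ nodes. The dither makes $\mathbf U_{h+1}^N$ uniform, so $\mathbf Y$ has conditional density $2^{S_h(\bar z)}$ with respect to its marginal. ∎

### E. Proof of Lemma 5

(a) Applying the output symmetry with a suitable probability, depending on $\theta$, degrades $W_{\lambda'}$ to $W_\lambda$. The capacity bounds hold because $h_2'$ is positive and continuous near $J$.

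(b) Let $e$ indicate that the input is the less likely one. For one channel use, the density is $1+\lambda s$, where
$$s=\mathbf 1_J(\theta)\frac{e-\theta}{\theta(1-\theta)},\qquad\mathbb Es=0,\qquad\mathbb Es^2\le C\pi.\tag{9}$$
This bounds the second moment. The ratio $2^{S_i^\lambda-S_i}$ is a martingale under $W$, and hence a submartingale under $W_\lambda$. Its final mean under $W_\lambda$ is that second moment. Doob's inequality gives the claim.

(c) By (8), the conditional capacity never decreases. It increases by at least a constant times $\lambda$ when all $\theta_j$ lie in $J$. ∎

### F. Proof of Lemma 6

There are $\Lambda=|\mathcal P|2^{K-K_h}$ leaves below $\mathcal P$. Give a leaf below $z$ with labels $\mathbf u=\mathbf u_{h+1}^N$ the weight
$$f(\mathbf u)=2^{N-h}Q_z(\mathbf u)\mathbf 1_{\mathcal G_z}(\mathbf u).$$
Let $X$ be the total weight. The labels of each leaf are uniform, so each mean weight lies in $[1/2,1]$ and $\mathbb EX\ge\Lambda/2$.

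Two distinct nonzero binary vectors are linearly independent. By (3), leaves below different nodes of $\mathcal P$ therefore have independent labels.

At most $\Lambda2^{K-K_i}$ ordered pairs of leaves have their last common node at a given depth $i\in[h,N]$. Given the labels $\mathbf u$ of the first leaf, the law of the labels of the second is at most twice the uniform law on extensions of $\mathbf u_{h+1}^i$. If $f(\mathbf u)>0$, then (5) bounds the conditional mean weight of the second leaf by $2N^{-2}|\mathcal P|2^{K_i-K_h}$. Hence
$$\operatorname{Var}X\le2(N+1)\Lambda^2/N^2\le4\Lambda^2/N.$$
Chebyshev's inequality gives $P(X=0)\le16/N$. ∎

### G. Proof of Theorem 1

For fixed $k$, the vector $(S_{iN/2^k})_{i\le2^k}$ is a sum of $N/2^k$ independent copies of the vector $(S_i)_{i\le2^k}$ at length $2^k$. The central limit theorem gives convergence at dyadic times, with the stated covariance.

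By Lemma 2(a) applied to each block, the largest oscillation of $G_N$ within one of the $2^k$ blocks has $L^4$ norm at most $C2^{-k/4}$. This gives tightness.

At length 2, the variable $S_1$ is nonconstant and is determined by $(\mathbf Y,U_1)$. With positive probability, $S_2$ has positive conditional variance given $(\mathbf Y,U_1)$, since $W^+$ is not an erasure channel. So the covariance matrix of $(S_1,S_2)$ is nonsingular. ∎

### H. Proof of Theorem 2

Suppose that the output is wrong, and let its last correct node have depth $j$.

By Lemma 2(c), $P(\mathbf U_{N-L+1}^N\mid\mathbf U^{N-L},\mathbf Y)\to1$ in probability. Thus whp, every wrong path with $j\ge N-L$ has metric at most $\Gamma_i-\Delta-2$ at every depth $i>j$. Since $\Gamma_{j+1}\le\Gamma_j+1$, Lemma 1(a) excludes such an output.

Now let $j<N-L$ and $\Gamma_{\min}\ge K-B_N+2n$. By Lemma 1(a), the output leaf $z$ has $S_N(z)\ge K+2n-\Delta$. By Lemma 3(c), whp $S_j\le K_j+1$ for all $j<N-L$. On this event, Lemma 4(a) bounds the conditional probability that such a leaf exists by
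$$\sum_{j<N-L}2^{1+S_j-K_j-2n+\Delta}\le2^{2+\Delta}/N.$$

For time-invariant taps, the label $t$ steps after the first wrong branch equals the $t$th tap plus a function of earlier taps. So Lemma 4(a) still holds, and the same proof applies. ∎

### I. Proof of Theorem 3

Fix $\epsilon,\delta>0$. We show that for large $N$, with probability at least $1-19\delta$, some complete path stays at or above
$$\min(0,K-B_N)-9\epsilon\sqrt N.\tag{10}$$
Since $\epsilon$ and $\delta$ are arbitrary, Lemma 1(a) then proves the theorem.

*Step 1: raising the path.* Choose $k_0$ with two properties. First, $|B_i-I_i|\le\epsilon\sqrt N$ for $i\le N/2^{k_0}$ and large $N$. Second, Lemma 2(a) bounds by $\delta$ the probability of a deviation above $\epsilon\sqrt N$ within a block of length $N/2^{k_0}$.

Choose $M$ so that $|B_i-I_i|$ and $|K-NI|$ are at most $M\sqrt N$, and so that Lemma 2(a) bounds by $\delta$ the probability of a deviation above $M\sqrt N$ at length $N$.

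Take $J$ with $\pi>0$, and let $W'=W_{-A/\sqrt N}$. Write $P'$, $S_i'$ and $I_i'$ for the quantities defined by $W'$. By Lemma 5, $I_i'-I_i$ is nondecreasing in $i$. For a large constant $A$, it is at least $3M\sqrt N$ at $i=N/2^{k_0}$. At $i=N$ it is at most $M'\sqrt N$, for some constant $M'$. So with $P'$-probability at least $1-2\delta$, for all $i$,
$$|S_i'-I_i'|\le M\sqrt N,\qquad S_i'-B_i\ge-2\epsilon\sqrt N.\tag{11}$$

*Step 2: lowering its end.* Let $k$ be a large constant, $N'=N/2^k$ and $h=N-N'$. Put
$$\xi=S_h'-I_h'+I_N'-K,\qquad m=\bigl\lceil\xi/(\epsilon\sqrt N)\bigr\rceil+2.$$
Under (11), $0\le\xi\le(2M+M')\sqrt N$. Thus $1\le m\le m^*$, where $m^*$ does not depend on $k$. If $m$ falls outside this range, redefine it to be 1.

The last-block channel $\overline{W'}$ has $\theta$ in a fixed compact subinterval of $(0,1/2)$ with probability bounded below. Indeed, this happens when all $2^k$ observations agree and have $\theta(y)\in J$. By Lemma 5(a), for each $m\le m^*$ there is a positive $\lambda_m=O(N^{-1/2})$ that lowers the capacity of $\overline{W'}$ by exactly $m\epsilon\sqrt N/N'$.

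Let $Q_m$ draw $(\mathbf U^h,\mathbf Y)$ from $P'$, and then draw the last block from the posterior for $(\overline{W'})_{\lambda_m}$. Let $Q$ do the same with the value $m=m(\mathbf U^h,\mathbf Y)$ defined above. Put
$$\tilde S_i=i+\log Q(\mathbf u^i\mid\mathbf y),$$
which equals $S_i'$ for $i\le h$.

The perturbation preserves the output distribution. So under $Q_m$, the last block is a polar transform over $(\overline{W'})_{\lambda_m}$, and Lemma 2 applies to it. Use a union bound over $m$. Outside an event of $Q$-probability $Cm^*2^{-2k}\epsilon^{-4}$, every $\tilde S_i-\tilde S_h$ with $i\ge h$ is within $\epsilon\sqrt N$ of its mean under the selected $Q_m$. Choose $k$ so that this probability is at most $\delta$.

By Lemma 5(b), $dP'/dP$ has bounded second moment, so the relative entropy of $P'$ from $P$ is bounded. The Cauchy–Schwarz inequality gives
$$I_N'-I_h'\le\mathbb E'(S_N-S_h)+O(1)\le I_N-I_h+C\sqrt{N'}+O(1),$$
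with $C$ independent of $k$. By the monotonicity of $I_i'-I_i$ and by (6), we may therefore enlarge $k$ so that $I_N'-I_i'\le B_N-B_i+2\epsilon\sqrt N$ for all $i\ge h$.

It follows that, with $Q$-probability at least $1-3\delta$, (11) holds for $i\le h$ and, for $i\ge h$,
$$K-4\epsilon\sqrt N\le\tilde S_N\le K-\epsilon\sqrt N,\qquad\tilde S_N-\tilde S_i\le B_N-B_i+4\epsilon\sqrt N.$$
On this event, $\tilde S_i-B_i\ge\min(0,K-B_N)-8\epsilon\sqrt N$ for all $i$. Also $\tilde S_i\le I_i+O(\sqrt N)$. Three further properties hold whp under $Q$.

- $S_i\ge\tilde S_i-2n$ for all $i$. Lemma 5(b) gives $\tilde S_i\le S_i'+n$ whp under each $Q_m$, and $S_i'\le S_i+n$ whp under $P'$. The latter transfers to $Q_m$, because $dQ_m/dP'$ has bounded second moment.
- $\tilde S_N-\tilde S_i\ge N-i-1\ge K-K_i-1$ for all $i\ge N-L$. This follows from Lemma 2(c) and Markov's inequality, since increments are at most 1.
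- $\tilde S_L\ge-n$, since $\mathbb E_Q2^{-\tilde S_L}\le1$.

Let $\mathcal G$, which depends on $\mathbf Y$, be the set of label sequences whose true metrics all reach (10) and which satisfy
$$\tilde S_i-\tilde S_L\le K_i-2n-2\qquad(L\le i\le N).\tag{12}$$
Use Lemma 3(b) for $i\le N-L$, and the second property above for $i>N-L$. This shows that $Q(\mathcal G)\ge1-4\delta$ for large $N$.

*Step 3: finding the path in the code.* Call $\mathbf u^L$ *good* if $Q(\mathcal G\mid\mathbf u^L,\mathbf Y)\ge1/2$. Under $Q$, the prefix is good with probability at least $1-8\delta$.

Under both $P$ and $P'$, Lemma 2(c) shows that $(\mathbf U^L,\mathbf Y)$ is within $o(1)$ of the same product law. By (3), this is also true of $\mathbf Y$ together with the labels of any wrong node at depth $L$. So the expected fraction of wrong nodes at depth $L$ that are not good is at most $9\delta$.

With probability at least $1-18\delta$, the set $\mathcal P$ of good wrong nodes therefore has size at least $2^{K_L-2}$. Then (12) implies (5) at depth $L$, with $Q_z=Q(\,\cdot\mid\mathbf u^L(z),\mathbf Y)$. Lemma 6 supplies the required path. ∎

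### J. Proof of Theorem 4

Put $\eta=\epsilon/10$. Choose $\lambda>0$ with
$$N'\bigl(I(\overline W)-I(\overline W_\lambda)\bigr)=(1-6\eta)g.$$
By Lemma 5(a), this is possible with $\lambda\to0$ and $\pi\lambda^2N'=o(g)$. Let $Q$ draw $(\mathbf U^h,\mathbf Y)$ from the true law, and the last block from the posterior for $\overline W_\lambda$. For $i\ge h$, put
$$\tilde S_i=i-h+\log Q(\mathbf u_{h+1}^i\mid\mathbf u^h,\mathbf y),\qquad\tilde I_i=\mathbb E_Q\tilde S_i.$$

*Step 1: viable nodes.* By degradation, $\tilde I_i\ge I_i-I_h-(1-6\eta)g$, with equality at $i=N$. Moreover,
$$\tilde I_N-\tilde I_i\ge K-K_i-1.$$
For $i\le N-L$ this follows from Lemmas 2(b) and 3(a), since $I(\overline W_\lambda)\ge I(W^+)-o(1)$ and $I(W^+)>I$. For $i>N-L$ it follows from Lemma 2(c), since $N'/L\ge cn^2$.

By Lemmas 2(a) and 5(b), whp under $Q$ and for all $i\ge h$,
$$|S_h-I_h|\le\eta g,\qquad|\tilde S_i-\tilde I_i|\le\eta g,\qquad S_i-S_h\ge\tilde S_i-\eta g.$$
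We have $I_i-B_i\ge g$ for $i\ge h$, and $NI-K\le(1-10\eta)g$. Consequently,
$$\Gamma_i\ge3\eta g,\qquad\tilde S_i\le K_i-I_h-3\eta g+1\qquad(h\le i\le N).\tag{13}$$
Call a depth-$h$ node *viable* if, given its labels and $\mathbf Y$, a continuation drawn from $Q$ satisfies (13) with probability at least $1/2$. The correct node $\bar z$ is viable whp.

*Step 2: many viable nodes come first.* Put $\Lambda=\lceil2^{K_h-I_h-2\eta g}\rceil$. The exponent is positive by Lemma 3(b). Let $\mathcal P_0$ consist of the first $\Lambda$ viable nodes in the order of Lemma 1(b), or of all viable nodes if there are fewer. This set is determined by $\mathbf Y$ and the truncated code. Lemma 4(b) gives
$$P(\bar z\in\mathcal P_0,\ S_h\le I_h+\eta g)\le\Lambda\,2^{I_h+\eta g-K_h}\to0.$$
So whp, $\mathcal P_0$ consists of exactly $\Lambda$ wrong nodes, all preceding $\bar z$.

*Step 3: most of them leave the correct path early.* Let $[z]$ be the set of depth-$h$ nodes with the same depth-$L$ ancestor as $z$. Put
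$$\omega(z)=\sum_{z'\in[z]}2^{S_h(z')-K_h}.$$
By Lemma 4(a),
$$\mathbb E[\omega(\bar z)\mid\mathbf U,\mathbf Y]\le\sum_{j=L}^h2^{1+S_j-K_j}.$$
Hence $\omega(\bar z)\le1/N$ whp, by Lemma 3(c). Now apply Lemma 4(b) with
$$\phi(z)=\Lambda^{-1}|\mathcal P_0\cap[z]|\,\mathbf 1\{\omega(z)\le1/N\}.$$
Summing class by class gives $\mathbb E\phi(\bar z)\le1/N$. So whp, $\mathcal P=\mathcal P_0\setminus[\bar z]$ has at least $\Lambda/2$ elements.

*Step 4: one of them survives.* Since $g\gg n$, (13) implies (5) for this $\mathcal P$. By Lemma 6, whp some $z\in\mathcal P$ has a continuation to a leaf that stays at or above $3\eta g$. The last common ancestor of $z$ and $\bar z$ has depth less than $L$. Its metric is at most 1 whp, by Lemma 3(c). By Lemma 1(c), the decoder never visits $\bar z$. ∎

### K. Proof of Theorem 5

For a channel of capacity $x$, concavity gives
$$x-E_0\ge\log(2-x)-(1-x)\ge x(1-x)/6.$$
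The bounds on $D$ now follow from (1) and (2).

Since $B_i\le I_i$ and $D\gg\sqrt N$, Lemma 2(a) gives $\Gamma_{\min}\ge-\epsilon D/2$ whp. Theorem 2 then proves the first half of (7).

For the second half, choose $m=2^k$ so that $\zeta=Z(W)^m$ satisfies
$$N^{-0.21}<\zeta\le N^{-0.105}.$$
Then $m=O(n)$. We check the hypotheses of Theorem 4 with $g=I_h-B_h$.

*The last block can be perturbed enough.* Let $\Lambda_1,\dots,\Lambda_m$ be the natural log-likelihood ratios of $m$ observations of the input 0. Tilt each by the density $e^{-\Lambda_j/2}/Z(W)$. The tilted variables are independent and symmetric, with finite positive variance. Fix $\eta\in(0,1)$ so that they lie in $[\eta,1/\eta]$ with positive probability.

Under the tilted law, the sum of the first $m-2$ variables is distributed as a difference of two independent, identically distributed sums. By Chebyshev's inequality, at least half the mass of such a sum lies in $O(\sqrt m)$ intervals of length $\eta$. By Cauchy–Schwarz, the difference lies in $[-\eta,\eta]$ with probability at least $c/\sqrt m$. Adding the last two variables and undoing the tilt gives
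$$P\Bigl(\sum_j\Lambda_j\in[\eta,3/\eta]\Bigr)\ge c\zeta/\sqrt m.$$
This event places the parameter $\theta$ of $\overline W$ in a fixed interval $J$. Thus $\pi N'\ge N^{0.79-o(1)}\gg D$.

*The last block contributes little to $D$.* Apply uniformly random polarization steps to $\overline W$, and let $Z_t$ be the Bhattacharyya parameter after $t$ steps. Let $\tau$ be the first time at which $Z_t$ exceeds a small constant $z_0$. Before that time, one step multiplies $Z_t^{0.78}$, in conditional mean, by at most
$$\tfrac12\bigl(2^{0.78}+z_0^{0.78}\bigr)\le2^{-0.21}.$$
Therefore
$$\mathbb E[Z_t^{0.78};\,\tau\ge t]\le\zeta^{0.78}2^{-0.21t},\qquad P(\tau=t)\le C\zeta^{0.78}2^{-0.21t}.$$

On $\{\tau=t\}$, (2) bounds the conditional mean of $I-E_0$ after all $n-k$ steps by $C2^{-0.21(n-k-t)}$. On $\{\tau>n-k\}$, use $I-E_0\le2Z\le2Z^{0.78}$. Summing over $t$, the contribution of the last block to $D$ is at most
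$$Cn\,\zeta^{0.78}N^{0.79}\le CnN^{0.7081}=o(D).$$
Hence $g=(1-o(1))D$, and Theorem 4 applies. ∎

### L. Proof of Theorem 6

By Theorem 1 and (6), $\Gamma_{\min}/\sqrt N$ converges in distribution to $\min(G-\beta)$. Also $(K-B_N)/\sqrt N\to-a-\beta(1)$. Theorems 2 and 3 give the limit formula, provided that $\min(G-\beta)$ has no atom at a negative value.

To prove this, let $s_j$ be the variables (9) for the $N$ channel uses, with $\pi>0$. As in Theorem 1, $G_N$ and $-N^{-1/2}\sum_js_j$ converge jointly to a Gaussian pair $(G,\xi)$. At a fixed length $2^k$, the value of $I_i$ for $W_\lambda$ is
$$\mathbb E\Bigl[S_i\prod_j(1+\lambda s_j)\Bigr]+O(\lambda^2),$$
because the remainder is a relative entropy bounded by Lemma 5(b). So $\operatorname{Cov}(G(i/2^k),\xi)$ is $-2^{-k}$ times the derivative of this value at $\lambda=0$. By Lemma 5(a) and (c), the function $\mu(t)=\operatorname{Cov}(G(t),\xi)$ is nondecreasing, and is positive for $t>0$.

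Write $G=G^\perp+\mu\,\xi/\operatorname{Var}\xi$, with $G^\perp$ independent of $\xi$. A negative minimum of $G-\beta$ is attained at some $t>0$, so decreasing $\xi$ lowers it strictly. Given $G^\perp$, each negative value is thus attained for at most one $\xi$. This excludes atoms.

For the strict inequality, Lemma 4(b) with $h=N$ gives
$$P(\text{correct decoding},\ S_N\le K-n)\le1/N.\tag{14}$$
By Theorem 3, correct decoding also has vanishing probability on $\{G_N(1/2)<-C\}$, for a large constant $C$. Hence
$$\liminf P_e\ge P(G(1)<-a)+P\bigl(G(1)>-a,\ G(1/2)<-C\bigr).$$
The last term is positive by the nondegeneracy in Theorem 1. ∎

### M. Proof of Theorem 7

(a) The first half of (7) follows as in Theorem 5. For the second half, we may assume $\epsilon<1$. Note that $I_h-B_h\ge(1-2^{-k}/I)D$. Take a large constant $k$, an interval $J$ with $\pi>0$, and $g=\min(I_h-B_h,\,N/n^3)$. Then, for large $N$,
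$$NI-K\le\min\bigl((1-\epsilon)D,\,N/n^4\bigr)\le(1-\epsilon/2)g,$$
and Theorem 4 applies.

(b) Suppose first that for every fixed $\kappa>0$ and all large $N$,
$$B_N-B_i\ge I_N-I_i+\kappa(N-i)/\sqrt N\qquad(0\le i\le N).\tag{15}$$
Theorems 1 and 2 then give
$$\limsup P_e\le P\Bigl(\min_t\bigl(G(t)+\kappa(1-t)\bigr)\le-a\Bigr).$$
As $\kappa\to\infty$, the right side decreases to $P(G(1)\le-a)=\Phi(-a/\sqrt V)$. The matching lower bound is (14). If $\sqrt N(\alpha_N-1)\to+\infty$, then (15) holds by Lemma 2(b).

Otherwise, $\sqrt N(\alpha_N-1)$ converges along a subsequence to some $\kappa\in[-\infty,\infty)$. If $\kappa=-\infty$, part (a) gives $P_e\to1$ along it.

Suppose that $\kappa$ is finite. The interpolated profiles $t\mapsto I_{Nt}/N$ are 1-Lipschitz and eventually constant at each dyadic $t$, so they converge uniformly. Thus (6) holds, and Theorem 6 gives $\liminf P_e>\Phi(-a/\sqrt V)$ along the subsequence.

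(c) We verify (15). For $i\le N-L$, (2) and Lemma 2(b) give
$$B_N-B_i\ge I_N-I_i+(\alpha-1)I\cdot(N-i)-O(N^{0.788}),$$
and $N^{0.788}=o(L)$. By Lemma 2(c), the last $L$ bit-channels have $E_0=1-o(1)$ uniformly. This gives (15) for $i>N-L$. ∎
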